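# Dimension-free Gaussian reductions for inference on a two-sample covariance difference under a known envelope

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reduce inference on the difference $\Delta$ of two covariance matrices, such as those of the basis scores of large-scale functional data, to Gaussian problems without nuisance parameters. The data are centered and rescaled by a known matrix, and no bound involves the dimension.

First, suppose that quadratic forms of the data have at most the variance they have under the standard normal law, that $\|\Delta\|_F=o(1)$, and that both sample sizes diverge. For every parameter set and every functional, the minimax quadratic risk then lies, up to a factor $1+o(1)$, between those of Gaussian white noise at the sample sizes $\{1\pm o(1)\}n_1n_2/(n_1+n_2)$. Only four moments are needed.

Second, suppose that the data are Gaussian and the second covariance is at most $I$. For $\Delta$ of any size, the two samples are then at least as good in quadratic risk as $\min(n_1,n_2)$ draws from $N(0,2I+\Delta)$. Both the constant 2 and this sample size are best possible.

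In the two settings, tests and confidence regions also carry over, with error probabilities multiplied by at most $2+o(1)$ and 2, respectively.

*Key words and phrases:* Comparison of experiments; Confidence region; Covariance function; Functional data; Minimax risk.

## 1. Introduction

Large-scale functional data record $p$ curves on each subject, for example one for each electrode in an EEG study. A change in connectivity between two groups appears in the difference of their covariance functions. Once every curve is expanded in $s$ basis functions, the parameter of interest is a matrix $\Delta=\Sigma^X-\Sigma^Y$ of order $d=ps$. The individual covariances and the shapes of the two distributions are nuisance parameters. In general they cannot be estimated when $d$ far exceeds the sample sizes.

Xue, Xue and Zhang (2025) use a multiplier bootstrap to obtain a confidence region for $\Delta$, a test, and an approximation to its power. They need no eigenvalue decay and no condition on correlations. They assume sub-Gaussian scores, comparable sample sizes and $\log^9(nd)=o(n)$, where $n=n_1+n_2$. Their theory concerns one statistic, the largest studentized entry.

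Other work also treats one statistic or one class of differences at a time. Li and Chen (2012) consider dense differences, and Cai, Liu and Xia (2013) consider the largest entry. Chen, Guo and Qiu (2023) study rare and weak entries under tail and mixing conditions. Gaussian approximation cannot remove the dimension from such arguments: even over rectangles, its sharp range is $\log d=o(n^{1/3})$ (Chernozhukov et al., 2026).

This article asks how well an *arbitrary* question about $\Delta$ can be answered. Under a known upper bound on the noise, we give two answers.

The first assumes four moments and a difference that is small in Frobenius norm. The problem then has the difficulty of the Gaussian sequence model, with the exact effective sample size. The dimension, the ratio of the sample sizes, the parameter set and the functional are arbitrary. Sharp constants and detection boundaries from the sequence model therefore become theorems about heavy-tailed two-sample data.

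The second assumes Gaussian data and allows differences of any size. Ignorance of the common covariance then costs at most a doubling of the baseline. No smaller factor works for all problems, however large the samples are.

The closest general theory is asymptotic equivalence in Le Cam's sense (Brown and Low, 1996; Nussbaum, 1996; Golubev, Nussbaum and Zhou, 2010). It covers all bounded losses, but it needs smoothness and can fail without it (Brown and Zhang, 1998). We cover fewer losses and need no smoothness. The reason is that we replace Markov kernels by signed kernels that control second moments.

Several ingredients have earlier sources.

- Comparison through second moments is related to the "less noisy" order of channels (Makur and Polyanskiy, 2018). Lou, Bresler and Pananjady (2024) use signed kernels as a step toward Markov kernels.
- Our first construction uses U-statistics (Hoeffding, 1948) and unbiased estimation of Taylor polynomials, a standard device for smooth functionals (Nemirovski, 2000).
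- Our second is the Segal–Bargmann transform (Bargmann, 1961; Driver and Hall, 1999). Simulated imaginary noise with known covariance is used to correct for measurement error (Stefanski, 1989; Novick and Stefanski, 2002). Here the second sample supplies the imaginary noise, so its covariance need not be known.
- Our counterexamples replicate a small model, as in Neyman and Scott (1948), and use two priors, as in Polyanskiy and Wu (2019).

Section 2 states Theorems 1–4, Section 3 gives examples, and Section 4 discusses limitations. The auxiliary lemmas and the proofs follow in the Supplementary Material.

## 2. Inference on the covariance difference

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent i.i.d. samples of centered vectors in $\mathbb R^d$, with covariances $\Sigma^X$ and $\Sigma^Y$. These are the score vectors after multiplication by $\Omega^{-1/2}$, where $\Omega$ is a known positive definite matrix that we call the *envelope*. Its eigenvalues need not decay. All conditions below refer to the rescaled vectors. Put
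$$\Delta=\Sigma^X-\Sigma^Y,\qquad n_*=n_1n_2/(n_1+n_2).$$

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with inner product $\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. Tensors over $\mathbb S$ carry the induced norm $\|\cdot\|$. We use two reference models. In each, the data $V$ have a law $Q_\Delta$ that depends on $\Delta$ alone.

- In the white noise model $\mathcal W(m)$, we observe $V=\Delta+(2/m)^{1/2}Z$, with $Z$ standard Gaussian in $\mathbb S$. The entries above the diagonal are independent with variance $1/m$.
- In the one-sample model $\mathcal G(m,K)$, we observe independent $V_1,\dots,V_m\sim N(0,KI+\Delta)$.

Let $\mathcal P$ be a model for data $O$, in which every law $P$ has an associated difference $\Delta$. A *transfer with constant $\gamma$* from $(Q_\Delta)$ to $\mathcal P$ is a real measurable kernel $\Lambda$ such that $\tilde F(O)=\int F(v)\Lambda(O,v)\,dv$ satisfies
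$$\tilde 1=1,\qquad E_P\tilde F^2\le\gamma\,E_{Q_\Delta}F^2\quad\text{for all }P\in\mathcal P,\ F\in L^2(Q_\Delta).\tag{2.1}$$
For such $F$ the integral must converge absolutely almost surely. Wherever it diverges, we set $\tilde F=0$. The kernel may take negative values, and it does not depend on $P$.

**Proposition 1.** *Given a transfer with constant $\gamma$, every procedure below has a counterpart based on $O$, possibly randomized. The inequalities hold for all $P\in\mathcal P$, with right sides computed under $Q_\Delta$.*

*(a) For an estimator $\hat T\in\mathbb R^q$ there is $\tilde T$ with $E\|\tilde T-t\|^2\le\gamma E\|\hat T-t\|^2$ for all $t$.*

*(b) For a rule $\hat J$ that selects one of finitely many labels there is $\tilde J$ with $P(\tilde J\ne j)\le2\gamma Q_\Delta(\hat J\ne j)$ for all $j$.*

*(c) For a confidence region $\mathcal C$ with jointly measurable indicator there is $\tilde{\mathcal C}$ such that, for all $t$,*
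$$P(t\notin\tilde{\mathcal C})\le2\gamma Q_\Delta(t\notin\mathcal C),\qquad P(t\in\tilde{\mathcal C})\le2\gamma Q_\Delta(t\in\mathcal C).$$

*(d) For a real estimator $\hat T$ there is $\check T$ with $E\ell(|\check T-t|)\le2\gamma E\ell(|\hat T-t|)$, for all $t$ and all convex $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$.*

Part (b) includes tests of composite hypotheses and exact support recovery. It gives a finite-sample power bound that depends only on $\Delta$. Part (c) controls both coverage and expected volume.

A *problem* consists of a set $\mathcal D\subset\mathbb S$, a function $T$ on $\mathcal D$, and one of three losses:

- squared Euclidean loss, for which we put $\kappa=1$;
- zero–one loss, with $T$ taking finitely many values, for which $\kappa=2$;
- $\sum_l\ell(|\hat T_l-T_l|)$, with $\ell$ as in (d), for which $\kappa=2$.

Write $R(\mathcal M)$ for the minimax risk over the laws in a model $\mathcal M$ that have $\Delta\in\mathcal D$.

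**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$ and $n_*\ge C\varepsilon^{-3}$. Let $\mathcal P_1$ consist of all pairs of centered laws satisfying (B1)–(B2):*

(B1). *For all $A\in\mathbb S$, both $\operatorname{var}(X_1^\top AX_1)$ and $\operatorname{var}(Y_1^\top AY_1)$ are at most $2\|A\|_F^2$.*

(B2). $\|\Delta\|_F\le c\,\varepsilon^{3/2}$.

*Then there is a transfer with constant $1+\varepsilon$ from $\mathcal W((1-\varepsilon)n_*)$ to $\mathcal P_1$. For every $d$ and every problem with $\mathcal D$ inside the ball (B2),*
$$\frac{R\{\mathcal W((1+\varepsilon)n_*)\}}{\kappa(1+\varepsilon)}\le R(\mathcal P_1)\le\kappa(1+\varepsilon)\,R\{\mathcal W((1-\varepsilon)n_*)\}.\tag{2.2}$$
*The lower bound holds already for the Gaussian members of $\mathcal P_1$.*

For Gaussian data, (B1) says that $\Sigma^X,\Sigma^Y\preceq I$. For linear transforms of independent variables with kurtosis at most 9, it holds when $\Sigma^X,\Sigma^Y\preceq I/2$. This covers the $t(5)$ and centered $\chi^2(4)$ innovations simulated by Xue, Xue and Zhang (2025), which are not sub-Gaussian.

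The radius in (B2) does not shrink with $d$ or with the sample sizes. Differences far larger than $n_*^{-1/2}$, and exponentially small error probabilities, are therefore included.

For Gaussian data, (B2) can be dropped.

**Theorem 2.** *Let $\mathcal P_2$ consist of all pairs of laws satisfying (B3):*

(B3). *Both laws are centered Gaussian, $\Sigma^X\succ0$ and $\Sigma^Y\preceq I$.*

*Put $m=n_1\wedge n_2$ and $W_j=X_j+\mathrm iY_j$. Then*
$$\tilde F=\operatorname{Re}\int F(v)\prod_{j=1}^m(4\pi)^{-d/2}\exp\{-(v_j-W_j)^\top(v_j-W_j)/4\}\,dv\tag{2.3}$$
*is a transfer with constant 1 from $\mathcal G(m,2)$ to $\mathcal P_2$, and it preserves expectations. For every $d$ and every problem with $\Delta\succ-I$ on $\mathcal D$,*
$$R\{\mathcal G(n_1,1)\}\le R(\mathcal P_2)\le\kappa R\{\mathcal G(n_1\wedge n_2,2)\}.\tag{2.4}$$
*If $\|\Delta\|_{\rm op}\le\eta$ on $\mathcal D$, where $0<\eta\le1/4$, then also*
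$$R\{\mathcal G(n_1+n_2,2-4\eta)\}\le\kappa R(\mathcal P_2).\tag{2.5}$$

The transpose in (2.3) involves no conjugation. For equal sample sizes and small $\eta$, the bounds (2.4)–(2.5) have nearly the same baseline and differ by a factor of two in sample size.

The next result shows that (B2) cannot be replaced by a bound on the operator norm. It also shows that the reference model in Theorem 2 cannot be improved. The *total error* of a test is the sum of its largest type I and type II error probabilities.

**Theorem 3.** *Fix $n_1,n_2$ and $\varepsilon\in(0,1)$. Consider either*

*(i) the two-sample model defined by (B1) alone, with reference $\mathcal W(m)$ for any $m>0$; or*

*(ii) the model $\mathcal P_2$, with reference $\mathcal G(m,K)$, where $K>0$ and either $K<2$ or $m>n_1\wedge n_2$.*

*Then there are a dimension $d$ and finite sets $\mathcal D_-,\mathcal D_+\subset\{\|\Delta\|_{\rm op}\le\varepsilon\}$ that can be tested against each other with total error at most $\varepsilon$ in the reference model, while every two-sample test has total error at least $1-\varepsilon$.*

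Consequently, transfers from $\mathcal G(m,K)$ to $\mathcal P_2$ with a dimension-free constant exist if and only if $K\ge2$ and $m\le n_1\wedge n_2$. Finally, the negative values of the kernel cannot be avoided.

**Theorem 4.** *Fix $n_1,n_2$, $K>0$ and $\varepsilon\in(0,1)$, and let $d$ be sufficiently large. For every Markov kernel from the two samples to $\mathbb R^d$, there is a law in $\mathcal P_2$ with $0\preceq\Delta\preceq I$ under which the output has total variation distance at least $1-\varepsilon$ from $N(0,KI+\Delta)$.*

Thus the comparison in Theorem 2 fails completely in Le Cam's sense, whatever the baseline.

## 3. Examples

In the first two examples $n_*\to\infty$, the diagonal of $\Delta$ is zero, and $D=d(d-1)/2\to\infty$.

**Rare and weak differences.** Fix $a\in(1/2,1)$ and $b>0$. Test $\Delta=0$ against the alternative that $\lceil D^{1-a}\rceil$ entries above the diagonal equal $(2b\log D/n_*)^{1/2}$ and the others vanish. Put
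$$b^*(a)=\begin{cases}a-1/2,&a\le3/4,\\(1-\sqrt{1-a})^2,&a>3/4.\end{cases}$$
In $\mathcal W(n_*)$, the minimax total error tends to 0 if $b>b^*(a)$ and to 1 if $b<b^*(a)$ (Ingster, 1997; Donoho and Jin, 2004; Hall and Jin, 2010).

If $D^{1-a}\log D=o(n_*)$, then (2.2) applies for every fixed $\varepsilon$. Hence, under (B1), uniformly consistent testing is possible for $b>b^*(a)$ and impossible for $b<b^*(a)$. No mixing condition and no moment beyond the fourth is required.

**An exact estimation constant.** Let $\mathcal D=\{\sum_{j<l}|\Delta_{jl}|\le L\}$, and use the loss $\sum_{j<l}(\hat\Delta_{jl}-\Delta_{jl})^2$. Suppose that $M=D/(L\sqrt{n_*})\to\infty$ and $\log M=o(n_*L^2)$. By Donoho and Johnstone (1994), the minimax risk in $\mathcal W(n_*)$ is
$$\{1+o(1)\}\,L\,(2\log M/n_*)^{1/2}.$$
If also $L\to0$, then (2.2) with $\varepsilon\downarrow0$ gives the same expression, including its constant, under (B1).

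**Explicit counterparts.** Formula (2.3) sends $V_jV_j^\top-2I$ to $X_jX_j^\top-Y_jY_j^\top$. For $j\ne l$, it sends $\operatorname{tr}\{(V_jV_j^\top-2I)(V_lV_l^\top-2I)\}$ to $\operatorname{Re}\{(W_j^\top W_l)^2\}$, an unbiased estimator of $\|\Delta\|_F^2$.

**No truncation.** Let $d=\infty$ and let $\Delta$ be Hilbert–Schmidt. Suppose that the conditions of Theorem 1, or those of Theorem 2, hold on every finite set of coordinates. Given a bounded statistic $F$, choose uniformly bounded $F_j$ that depend on finitely many coordinates and satisfy $E_{Q_0}|F_j-F|\le2^{-j}$.

The Gaussian density $dQ_\Delta/dQ_0$ has a finite moment of some order above one. By Hölder's inequality, $F_j\to F$ geometrically in every $L^2(Q_\Delta)$. Neither transfer is affected by unused coordinates, so (2.1) shows that $\tilde F_j$ converges almost surely under every admissible law. The limit satisfies (2.1). Tests based on all the scores therefore carry over too.

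## 4. Discussion

The results have four limitations.

1. The means are taken as known. For Gaussian data, orthogonal contrasts remove unknown means at the cost of one observation per sample.
2. A known envelope is required. Xue, Xue and Zhang (2025) need none, so our theorems do not contain theirs.
3. We make no claim that the transferred procedures can be computed quickly.
4. Not every norm is covered. For $q$ coordinates and $r\ge\max\{1,\log(2q)\}$, Proposition 1(d) transfers $(E\|\hat T-t\|_\infty^r)^{1/r}$ up to the factor $e\gamma^{1/r}$. Theorem 4 rules out an extension of Theorem 2 to all bounded losses. Whether it extends to all metric losses remains open.

## Supplementary Material

### S1. Auxiliary lemmas

Define the Hermite tensors by $\exp(\langle u,z\rangle-\|u\|^2/2)=\sum_j\langle u^{\otimes j},\mathrm{He}_j(z)\rangle/j!$. Under the standard Gaussian law, different orders are orthogonal. Moreover $E\langle S,\mathrm{He}_j\rangle^2\le j!\|S\|^2$, with equality for symmetric $S$.

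Let
$$c_j(\nu)=(\nu/2)(\nu/2+1)\cdots(\nu/2+j-1)/j!$$
be the coefficient of $z^j$ in $(1-z)^{-\nu/2}$. For fixed $\nu$, it is of order $j^{\nu/2-1}$.

A family $(Q_A)$ has *type $(\nu,\rho)$ at $\Delta$* if
$$dQ_{\Delta+H}/dQ_\Delta=\sum_{j\ge0}\mathcal L_j(H^{\otimes j})\quad\text{in }L^2(Q_\Delta),\qquad\|H\|_F<\rho,$$
where the linear maps $\mathcal L_j$ have mutually orthogonal ranges and $\|\mathcal L_j\|_{\rm op}^2\le c_j(\nu)\rho^{-2j}$.

**Lemma 1.** *(a) The model $\mathcal W(m)$ has type $(m,1)$ at every $\Delta$.*

*(b) Let $Q_{\Delta+H}$ be the law of finitely many independent $V_i\sim N(0,\Gamma_i+\alpha_iH)$, where $\Gamma_i\succeq\rho I$ and $|\alpha_i|\le1$. This family has type $(\sum_i\alpha_i^2,\rho)$ at $\Delta$.*

*Proof.* For (a), take $u=(m/2)^{1/2}H$ in the generating function. This gives $\|\mathcal L_j\|_{\rm op}^2\le(m/2)^j/j!\le c_j(m)$.

For (b), first let $\|A\|_{\rm op}<1$. The density of $N(0,I+A)$ relative to $N(0,I)$ is square integrable. Under $N(0,I+A)$, the generating function has mean $\exp(u^\top Au/2)$. The Hermite expansion of the density is therefore
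$$\sum_j\langle A^{\otimes j},\mathrm{He}_{2j}\rangle/(2^jj!).$$
The linear map in the $j$th term has squared norm at most $(2j)!/(2^jj!)^2=c_j(1)$.

Apply this to $\Gamma_i^{-1/2}V_i$, with $A=\alpha_i\Gamma_i^{-1/2}H\Gamma_i^{-1/2}$. The map $H\mapsto A$ has norm at most $|\alpha_i|/\rho$. In the product over $i$, terms with different multi-indices $(j_i)$ are orthogonal. Hence $\rho^{2j}\|\mathcal L_j\|_{\rm op}^2$ is at most the coefficient of $z^j$ in
$$\prod_i(1-\alpha_i^2z)^{-1/2}=\exp\Big\{\sum_{l\ge1}\frac{z^l}{2l}\sum_i\alpha_i^{2l}\Big\}.$$
Since $\alpha_i^{2l}\le\alpha_i^2$, this coefficient is at most $c_j(\sum_i\alpha_i^2)$. ∎

For a polynomial $f(A)=\sum_j\langle S_j,(A-B)^{\otimes j}\rangle$ on $\mathbb S$, written with symmetric tensors $S_j$, define
$$\|f\|_{u,B}^2=\sum_jj!\,u^j\|S_j\|^2.$$

**Lemma 2.** *In each case below there is a linear map $U$ from polynomials of degree at most $k$ to statistics. It does not depend on the unknown law, and it satisfies*
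$$U1=1,\qquad E(Uf)^2\le\|f\|_{u,\Delta}^2.\tag{S.1}$$

*(a) Two samples satisfying (B1), with $k<n_1\wedge n_2$ and $u=2/(n_1-k)+2/(n_2-k)$.*

*(b) The model $\mathcal W(m)$, with any $k$ and $u=2/m$.*

*Proof.* (a) Expand $f(\Sigma^X-\Sigma^Y)$ multilinearly. Replace the factors $\Sigma^X$ by matrices $X_iX_i^\top$ with distinct indices, do likewise for $\Sigma^Y$, and average over all choices of indices. This defines $Uf$.

By multilinearity, $U$ sends $\langle S_j,(A-\Delta)^{\otimes j}\rangle$ to $\sum_{a+b=j}\binom ja(-1)^bU_{ab}$. Here $U_{ab}$ is the average of $S_j$ applied to $a$ distinct matrices $X_iX_i^\top-\Sigma^X$ and $b$ distinct matrices $Y_iY_i^\top-\Sigma^Y$.

Terms with different index sets are orthogonal. By (B1), each centered matrix has covariance operator at most twice the identity on $\mathbb S$. Thus
$$E(Uf)^2\le\sum_j2^j\|S_j\|^2\sum_{a+b=j}\binom ja^2\frac{a!\,b!}{(n_1-k)^a(n_2-k)^b}=\sum_jj!\,u^j\|S_j\|^2.$$

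(b) Put $Uf=E_{Z'}f(V+\mathrm i\sqrt u\,Z')$, where $Z'$ is an independent copy of $Z$. Since $E(z+\mathrm iZ')^{\otimes j}=\mathrm{He}_j(z)$, we have $Uf=\sum_ju^{j/2}\langle S_j,\mathrm{He}_j(Z)\rangle$. This gives (S.1). ∎

The next lemma is the main step toward Theorem 1. A Taylor series has to be truncated at a known center, while its norm is measured at the unknown $\Delta$. A small loss of sample size pays for this change of center.

**Lemma 3.** *Let $0<\beta\le1/100$, $r=\beta^{3/2}$, $\nu\ge\beta^{-3}$, $1-\beta\le\rho\le1$ and $k=\lceil\beta\nu\rceil$. Let $(Q_A)$ be a family from Lemma 1 that has type $(\nu,\rho)$ at every $\Delta$ with $\|\Delta\|_F\le r$. Let $\mathcal P$ be a model with $\|\Delta\|_F\le r$ in which (S.1) holds for degree $k$, with*
$$u\nu/2\le\rho^2e^{-13\beta}.\tag{S.2}$$
*Then there is a transfer with constant $1+\beta$ from $(Q_A)$ to $\mathcal P$.*

*Proof.* By increasing $u$, we may assume equality in (S.2).

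*Step 1: changing the center.* If $\zeta$ is standard complex Gaussian in the complexification of $\mathbb S$, then $\|f\|_{v,B}^2=E|f(B+\sqrt v\,\zeta)|^2$. For $\tau>0$, Cauchy–Schwarz applied to the Taylor series at a complex point $z$ gives
$$|f(z+h)|^2\le e^{\|h\|_F^2/\tau}E|f(z+\sqrt\tau\,\zeta)|^2.$$
Take $h=B-B'$ and average over $z=B'+\sqrt v\,\zeta'$, with $\zeta'$ an independent copy of $\zeta$. This yields
$$\|f\|_{v,B}^2\le e^{\|B-B'\|_F^2/\tau}\|f\|_{v+\tau,B'}^2.\tag{S.3}$$

*Step 2: the transfer.* Put $G(A)=E_{Q_A}F$. Let $\Pi G$ be its Taylor polynomial of degree $k$ at $0$, and define $\tilde F=U\Pi G$. The coefficients of $\Pi G$ are integrals of $F$ against derivatives at $A=0$ of the density of $Q_A$. They converge absolutely for $F\in L^2(Q_\Delta)$, because $A\mapsto dQ_A/dQ_\Delta$ is analytic into $L^2(Q_\Delta)$ near $0$. So $\tilde F$ is given by a kernel, and $\tilde1=1$.

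Fix $\Delta$. Let $b_j$ be the squared norm of the projection of $F$ on the range of $\mathcal L_j$, so that $\sum_jb_j\le E_{Q_\Delta}F^2$. Then $G=\sum_jf_j$, where
$$f_j(A)=\langle T_j,(A-\Delta)^{\otimes j}\rangle,\qquad\|T_j\|^2\le b_jc_j(\nu)\rho^{-2j}.$$
In particular,
$$\|f_j\|_{v,\Delta}^2\le b_j\{v(\nu/2+j)/\rho^2\}^j.\tag{S.4}$$
The series converges locally uniformly on the complex ball of radius $\rho$ about $\Delta$, which contains $0$. Therefore
$$\Pi G=\sum_{j\le k}f_j+\sum_{j>k}\Pi f_j.$$

*Step 3: low degrees.* Put $\tau=\beta u$. Since $\beta\nu\le k\le2\beta\nu$,
$$\vartheta:=(u+2\tau)(\nu/2+k)/\rho^2\le e^{-13\beta}(1+2\beta)(1+4\beta)\le e^{-7\beta}.$$
By (S.4), $\|\sum_{j\le k}f_j\|_{u,\Delta}^2\le\sum_{j\le k}b_j$.

*Step 4: high degrees.* For $j>k$, put $\lambda=(\nu/2+j)/(\nu/2+k)>1$. The definition of the norm gives $\|\Pi f\|_{v,0}^2\le\lambda^k\|f\|_{v/\lambda,0}^2$. Apply (S.3), then this inequality, then (S.3) with $\tau/\lambda$, and finally (S.4):
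$$\begin{aligned}\|\Pi f_j\|_{u,\Delta}^2&\le e^{r^2/\tau}\lambda^k\|f_j\|_{(u+\tau)/\lambda,\,0}^2\\&\le e^{r^2(1+\lambda)/\tau}\lambda^k\|f_j\|_{(u+2\tau)/\lambda,\,\Delta}^2\\&\le e^{r^2(1+\lambda)/\tau}\lambda^k\vartheta^jb_j.\end{aligned}$$
We have $\lambda^k\le(1+2j/\nu)^k\le e^{4\beta j}$. Also $1+\lambda\le2j/k$, so
$$r^2(1+\lambda)/\tau\le2\beta j/(u\nu)=\beta je^{13\beta}/\rho^2\le2\beta j.$$
Hence $\|\Pi f_j\|_{u,\Delta}^2\le e^{-\beta j}b_j$.

Finally, $\sum_{j>k}e^{-\beta j}\le e^{-\beta k}/\beta\le e^{-1/\beta}/\beta\le\beta$. The triangle inequality and Cauchy–Schwarz give
$$\|\Pi G\|_{u,\Delta}\le\Big(\sum_{j\le k}b_j\Big)^{1/2}+\Big(\beta\sum_{j>k}b_j\Big)^{1/2}\le\{(1+\beta)E_{Q_\Delta}F^2\}^{1/2}.$$
Now apply (S.1). ∎

The following is a contraction form of the Segal–Bargmann identity. The isotropic equality case is in Driver and Hall (1999).

**Lemma 4.** *Let $\xi\sim N(0,A)$ and $\xi'\sim N(0,B)$ be independent. Let $M\succ0$ and $\Gamma=M+A-B$ satisfy $2B\preceq M\prec2\Gamma$, and let $V\sim N(0,\Gamma)$. Write $\varphi_M$ for the entire extension of the $N(0,M)$ density. If $E|F(V)|^2<\infty$, then $\mathcal SF(w)=\int F(v)\varphi_M(v-w)\,dv$ converges absolutely for all complex $w$, and*
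$$E\,\mathcal SF(\xi+\mathrm i\xi')=EF(V),\qquad E|\mathcal SF(\xi+\mathrm i\xi')|^2\le E|F(V)|^2.$$

*Proof.* Since $2M^{-1}\succ\Gamma^{-1}$, the integral $\int|\varphi_M(v-w)|^2/\varphi_\Gamma(v)\,dv$ is finite. Thus $F\mapsto\mathcal SF(w)$ is a continuous functional on $L^2(\varphi_\Gamma)$.

For a finite sum $F(v)=\sum_aq_a\exp(\mathrm iu_a^\top v)$, we have
$$\mathcal SF(w)=\sum_aq_a\exp(\mathrm iu_a^\top w-u_a^\top Mu_a/2).$$
Put $z_a=q_a\exp(-u_a^\top\Gamma u_a/2)$. Both means in the statement equal $\sum_az_a$, and
$$E|\mathcal SF(\xi+\mathrm i\xi')|^2=\sum_{a,b}z_a\bar z_b\,e^{u_a^\top(A+B)u_b},\qquad E|F(V)|^2=\sum_{a,b}z_a\bar z_b\,e^{u_a^\top\Gamma u_b}.$$
The second kernel minus the first is
$$e^{u_a^\top(A+B)u_b}\{e^{u_a^\top(M-2B)u_b}-1\}.$$
This is positive semidefinite, by the exponential series and the Schur product theorem. So the inequality holds for these sums.

Such sums are dense in $L^2(\varphi_\Gamma)$. Pointwise continuity of $\mathcal S$ and Fatou's lemma extend the inequality to all $F$. The identity of the means then extends by continuity. ∎

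**Lemma 5.** *Let $(P_\theta)$ be a finite family of two-sample laws with differences $\Delta_\theta$ and densities $L_\theta=dP_\theta/dP_0$. Let $H$ be a statistic in either reference model, with mean $G(\Delta_\theta)$ and variance at most $v^2$ at every $\Delta_\theta$. Let $\varepsilon\in(0,1)$ and $s,v>0$. Suppose that real weights $\sigma_\theta$ with sum zero satisfy*
$$\Big\|\sum_\theta\sigma_\theta L_\theta\Big\|_{L^2(P_0)}\le s,\qquad g:=\sum_\theta\sigma_\theta G(\Delta_\theta)\ge6\varepsilon^{-3/2}sv.$$
*Form a model from $J$ independent blocks of coordinates, each following some $P_\theta$. For large $J$, there are finite sets $\mathcal D_\pm$ of block diagonal differences with the two error properties in Theorem 3.*

*Proof.* Let $\sigma^\pm$ be the positive and negative parts of $\sigma$, with common mass $M$. Put $t=\varepsilon/(s\sqrt J)$. For large $J$, draw $\theta_1,\dots,\theta_J$ independently from one of the priors
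$$\pi_\pm=(1-tM)\delta_0+t\sigma^\pm.$$
In one block, the two mixtures have $\chi^2$ divergence at most $t^2s^2/(1-tM)$. Their $J$-fold products therefore have total variation distance at most
$$\tfrac12(e^{\varepsilon^2}-1)^{1/2}+o(1)\le\varepsilon/\sqrt2+o(1).$$

Let $T(\Delta)=J^{-1/2}\sum_jG(\Delta_{\theta_j})$. Its prior means $\mu_\pm$ satisfy $\mu_+-\mu_-=\delta$, where $\delta=\varepsilon g/s$. Its prior variances are $O(t)$. Hence the sets $\mathcal D_\pm=\{|T-\mu_\pm|\le\delta/4\}$ have probabilities tending to one under their respective priors. For large $J$, every two-sample test thus has total error at least $1-\varepsilon$.

In the reference model the blocks are independent. If $H_j$ is computed from block $j$, then $J^{-1/2}\sum_jH_j$ is unbiased for $T$ and has variance at most $v^2$. Compare it with $(\mu_++\mu_-)/2$. By Chebyshev's inequality, the total error is at most $32v^2/\delta^2\le\varepsilon$. ∎

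### S2. Proofs of the main results

**Proof of Proposition 1.** For (a), apply (2.1) to each $\hat T_l-t_l$.

For (b), let $\phi(V)$ be the vector of selection probabilities. The entries of $\tilde\phi$ sum to one, so $\tilde\phi\ne0$. Select $j$ with probability $\tilde\phi_j^2/\|\tilde\phi\|^2$. The conditional probability of not selecting $j$ is the squared distance from the unit vector $e_j$ to the line through $\tilde\phi$. It is therefore at most $\|\tilde\phi-e_j\|^2$. Now use (a) and $\|\phi-e_j\|^2\le2(1-\phi_j)$.

For (c), apply (b) to the decision whether $t\in\mathcal C$. This gives jointly measurable inclusion probabilities $\psi_t$. Take $\tilde{\mathcal C}=\{t:\psi_t>U_0\}$, with $U_0$ an independent uniform variable on $(0,1)$.

For (d), use these $\psi_t$ for the region $\{t:t<\hat T\}$, and put
$$\check T=\int_0^\infty\psi_t\,dt-\int_{-\infty}^0(1-\psi_t)\,dt,$$
with value zero if either integral diverges. The claim is trivial unless $E|\hat T|<\infty$, and in that case both integrals are finite almost surely. We have $\check T-t=I_+-I_-$, where
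$$I_+=\int_0^\infty\psi_{t+x}\,dx,\qquad I_-=\int_0^\infty(1-\psi_{t-x})\,dx.$$
Thus $\ell(|\check T-t|)\le\ell(I_+)+\ell(I_-)$. For $0\le h\le1$, monotonicity of the right derivative $\ell'$ gives
$$\ell\Big(\int_0^\infty h\Big)=\int_0^\infty\ell'\Big(\int_0^xh\Big)h(x)\,dx\le\int_0^\infty\ell'(x)h(x)\,dx.$$
Apply this to $I_\pm$, take expectations, and use (c). ∎

**Proof of Theorem 1.** Take $c=10^{-3}$, $C=2\cdot10^6$ and $\beta=\varepsilon/100$. The radius in (B2) is then $r=\beta^{3/2}$.

For the upper bound, apply Lemma 3 to $\mathcal W(\nu)$, with $\nu=(1-\varepsilon)n_*\ge\beta^{-3}$ and $\rho=1$. Since $k\le2\beta(n_1\wedge n_2)$, Lemma 2(a) gives $u\le2/\{(1-2\beta)n_*\}$. Hence
$$u\nu/2\le(1-\varepsilon)/(1-2\beta)\le e^{-13\beta}.$$
The transfer exists, and Proposition 1 gives the upper bound in (2.2).

For the lower bound, consider the Gaussian family
$$\Sigma^X=(1-r)I+\frac{n_2}{n_1+n_2}\Delta,\qquad\Sigma^Y=(1-r)I-\frac{n_1}{n_1+n_2}\Delta.$$
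Both matrices lie between $(1-2r)I$ and $I$, so the family is contained in $\mathcal P_1$. By Lemma 1(b), it has type $(n_*,\rho)$ with $\rho=1-2r\ge1-\beta$.

Apply Lemma 3 with this family as $(Q_A)$ and with $\mathcal P=\mathcal W((1+\varepsilon)n_*)$. By Lemma 2(b),
$$un_*/2=(1+\varepsilon)^{-1}\le1-15\beta\le\rho^2e^{-13\beta}.$$
Procedures for the Gaussian family therefore transfer to white noise. Proposition 1 gives the lower bound. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $A=I_m\otimes\Sigma^X$, $B=I_m\otimes\Sigma^Y$ and $M=2I$. Then $\Gamma=I_m\otimes(2I+\Delta)$, and (B3) gives $2B\preceq M\prec2\Gamma$. Also $\mathcal S1=1$. This proves the claims about (2.3) and the upper bound in (2.4). For the lower bound, fix $\Sigma^Y=I$, so that the second sample carries no information.

For (2.5), start from $n_1+n_2$ observations with covariance $\Xi=(2-4\eta)I+\Delta$. Multiply the last $n_2$ of them by $\mathrm i$. Use Lemma 4 with the following diagonal blocks:

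| Observations | $A$ | $B$ | $M$ | $\Gamma$ |
|---|---|---|---|---|
| first $n_1$ | $\Xi$ | $0$ | $3\eta I$ | $(2-\eta)I+\Delta$ |
| last $n_2$ | $0$ | $\Xi$ | $(4-5\eta)I$ | $(2-\eta)I-\Delta$ |

The condition $2B\preceq M\prec2\Gamma$ holds in both rows. After division by $\sqrt2$, the Gaussian vector with covariance $\Gamma$ consists of two samples with covariances $\{(2-\eta)I\pm\Delta\}/2$. This pair lies in $\mathcal P_2$ and has difference $\Delta$. Its procedures thus transfer with constant 1 to $\mathcal G(n_1+n_2,2-4\eta)$, which proves (2.5). ∎

**Proof of Theorem 3.** In each case we specify three objects:

- a family $P_\theta$, with $\theta$ near $0$ in a positive orthant and $\Delta_0=0$;
- a polynomial statistic $H$ in the reference model, with mean $G$;
- a constant-coefficient differential operator $\partial$ with no constant term, evaluated at $\theta=0$.

The map $\theta\mapsto L_\theta$ is analytic into $L^2(P_0)$, by Lemma 1(b) or because it is a polynomial.

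Approximate $\partial$ by forward differences. This gives weights with sum zero on a finite grid. As the mesh tends to zero, so does $\max\|\Delta_\theta\|_{\rm op}$. The weighted sums in Lemma 5 converge to $\partial L$ and $\partial G$, and the largest variance converges to $\operatorname{var}_0H$. It therefore suffices to have $\partial G>0$ and to make
$$\|\partial L\|\,(\operatorname{var}_0H)^{1/2}/\partial G\tag{S.5}$$
arbitrarily small.

*Case (i).* In one dimension, take $Y\sim N(0,1/2)$ and $X\sim(1-\theta)N(0,1/2)+\theta N(0,3/4)$, so that $\Delta_\theta=\theta/4$. The variances are at most 1 and the fourth moments are at most 2. Vectors with independent coordinates of this kind satisfy (B1).

The density $L_\theta$ is a polynomial of degree $n_1$ in $\theta$, with square-integrable coefficients. Take $\partial=\partial_\theta^{n_1+1}$, and let $H$ be the Hermite polynomial that is unbiased for $\Delta^{n_1+1}$. Then $\partial L=0$ and $\partial G>0$.

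*Case (ii), with $K<2$.* In one dimension, take $\Sigma^X=1+\theta_1$, $\Sigma^Y=1-\theta_2$ and $\partial=\partial_{\theta_1}^k\partial_{\theta_2}^k/(k!)^2$. Lemma 1(b) gives $\|\partial L\|^2\le c_k(n_1)c_k(n_2)$. The statistic
$$H=K^{2k}\,\mathrm{He}_{4k}(V_1/\sqrt K)/(4k-1)!!$$
has mean $(\theta_1+\theta_2)^{2k}$, and $\operatorname{var}_0H=K^{4k}/c_{2k}(1)$. Also $\partial G=\binom{2k}k\ge4^k/(2k+1)$. Thus (S.5) is at most $(K/2)^{2k}$ times a polynomial in $k$, and it tends to zero.

*Case (ii), with $m>n:=n_1\wedge n_2$.* Work in dimension $n+1$. Take $(\Sigma^X,\Sigma^Y)=(I+\Delta,I)$ if $n=n_1$, and $(I,I-\Delta)$ otherwise. Let $\theta$ be the coordinates of $\Delta$ in a basis of $\mathbb S$ made of positive semidefinite matrices. These laws lie in $\mathcal P_2$ for small $\theta\ge0$. Put
$$\partial=\det\Big(\frac{1+\mathbf 1\{a=b\}}2\,\frac{\partial}{\partial\Delta_{ab}}\Big)_{a,b\le n+1}.$$
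Only $n$ observations depend on $\Delta$. Their characteristic function at an $n\times(n+1)$ matrix $u$ is $\exp[-\operatorname{tr}\{(I\pm\Delta)u^\top u\}/2]$. The operator $\partial$ multiplies it by $\det(\mp u^\top u/2)=0$. Hence $\partial L=0$.

Let $V_{aa}$ be coordinate $a$ of reference observation $a$. The statistic $H=\prod_{a\le n+1}(V_{aa}^2-K)$ has mean $G=\prod_a\Delta_{aa}$, and $\partial G=1$. ∎

**Proof of Theorem 4.** Start in one dimension, with $\theta=(u,\delta)\in[1/2,1]\times\{0,1\}$, $\Sigma^Y=u$ and $\Sigma^X=u+\delta$. Let $O$ denote the two samples, and put $q_\theta=P\{|N(0,K+\delta)|\le1\}$.

No function $0\le\phi\le1$ satisfies $E_\theta\phi(O)=q_\theta$ for all $\theta$. Indeed, for fixed $\delta$ the left side is real analytic in $u\in(0,\infty)$, so it would be constant in $u$. As $u\to\infty$, the laws for $\delta=0$ and $\delta=1$ merge in total variation. This would force the two values of $q_\theta$ to agree, which they do not.

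The set of functions $0\le\phi\le1$ is convex and weak-star compact in $L^\infty$. Hence some finite set $\Theta_0$ of these equations already has no solution. Let $\theta$ be uniform on $\Theta_0$. By separation, there are weights $w_\theta$ and $\tau>0$ such that
$$E(w_\theta q_\theta)\ge\sup_\phi E\{w_\theta\phi(O)\}+2\tau=E\{E(w_\theta\mid O)\}_++2\tau.$$

Now take $d$ independent coordinates, with i.i.d. parameters $\theta_j$ and data $O_j$. For $v\in\mathbb R^d$, put
$$S(v)=d^{-1}\sum_jw_{\theta_j}\mathbf 1\{|v_j|\le1\}.$$
If $v\sim N(0,KI+\Delta)$, then $S(v)\to E(w_\theta q_\theta)$ in probability.

Suppose instead that $v$ is the output of a Markov kernel. Given the data and $v$, the $\theta_j$ are independent and have their coordinatewise posterior laws. So $S(v)$ has conditional variance $O(1/d)$ and conditional mean at most $d^{-1}\sum_j\{E(w_{\theta_j}\mid O_j)\}_+$.

The event $\{S(v)>E(w_\theta q_\theta)-\tau\}$ therefore has probability tending to one in the first case. In the second case its probability tends to zero, uniformly over kernels. The prior average of the total variation distance tends to one, which proves the theorem. ∎

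## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 187–214.

Brown, L. D. and M. G. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 2384–2398.

Brown, L. D. and C.-H. Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 279–287.

Cai, T., W. Liu, and Y. Xia (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* 108, 265–277.

Chen, S. X., B. Guo, and Y. Qiu (2023). Testing and signal identification for two-sample high-dimensional covariances via multi-level thresholding. *J. Econometrics* 235, 1337–1354.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

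Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Donoho, D. L. and I. M. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 277–303.

Driver, B. K. and B. C. Hall (1999). Yang–Mills theory and the Segal–Bargmann transform. *Comm. Math. Phys.* 201, 249–290.

Golubev, G. K., M. Nussbaum, and H. H. Zhou (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 181–214.

Hall, P. and J. Jin (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38, 1686–1732.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

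Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40, 908–940.

Lou, M., G. Bresler, and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Makur, A. and Y. Polyanskiy (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 5704–5725.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Novick, S. J. and L. A. Stefanski (2002). Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.* 97, 472–481.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

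Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

Xue, K., L. Xue, and R. Zhang (2025). Inference on two-sample covariance difference for large-scale functional data. *Statistica Sinica*, preprint, doi:10.5705/ss.202025.0295.
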